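\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{thrm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{propo}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}

\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\cone}[1]{\llbracket #1\rrbracket}
\newcommand{\noqed}{\renewcommand{\qedsymbol}{}}

\begin{document}

\title{The coding theorem under a change of input measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the coding theorem, a single program accounts for a fixed fraction of the algorithmic probability of a string. Sterkenburg showed that the class of algorithmic probabilities is unchanged if programs are drawn from any continuous computable measure instead of the uniform one. We ask whether the coding theorem survives this change. A counting condition on the measure is necessary, and for independent bits it is also sufficient. In general it only guarantees a noncomputable code with the right weights, and we determine exactly what computability costs. A redundancy $r(K(\sigma))$ can be achieved for all measures satisfying the condition if and only if $\sum_j 2^{-r(t_j)}<\infty$, where $t_j$ is the tower of $j$ twos. The worst-case loss is therefore about $\log\log^*K(\sigma)$ bits. For monotone complexity the exact criterion is $\sum_j2^{-r(2^j)}<\infty$.
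\end{abstract}

\maketitle

\section{Introduction}

The algorithmic probability of a string is a sum over all programs on which a universal machine prints it. The coding theorem of Levin \cite{Lev74}, G\'acs \cite{Gac74} and Chaitin \cite{Cha75} says that, for a prefix-free machine with uniformly random input, this sum exceeds its largest term by at most a constant factor. This gives a precise sense in which algorithmic probability embodies Occam's razor: the best single explanation of the data carries a fixed share of the weight of all explanations.

Sterkenburg \cite{Ste17}, extending work of Wood, Sunehag and Hutter \cite{WSH13}, proved that the sums do not depend on the input being uniform. Every continuous computable measure $\mu$, when fed to the universal machines, yields the same class of a priori semimeasures. (See \cite[Theorem 9]{GM24} for a later variant and \cite{Ste26} for a recent survey.) He took this to weaken the link with Occam's razor, since under $\mu$ a shorter program need not be more probable.

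The coding theorem, however, can be stated without mentioning length. So we may ask whether it is preserved as well. \emph{If the input is drawn from $\mu$, does the most probable program still account for a fixed fraction of the algorithmic probability? If not, how much is lost?}

There is one evident obstacle: $\mu$ might not have enough mutually exclusive programs of a given probability. We call $\mu$ \emph{capacious} if for every $n$ it has on the order of $2^n$ pairwise incomparable strings of probability at least $2^{-n}$. This is exactly the condition under which a code with the right weights exists, if the code need not be computable (Proposition \ref{propo:offline}). When the input bits are independent there is no other obstacle, and the coding theorem holds for all compatible universal machines (Theorem \ref{thrm:product}).

Our main result is that in general there is a second obstacle, which is due to computability alone and whose size can be determined exactly (Theorem \ref{thrm:prefix}). For a capacious measure, the loss on strings of complexity $n$ can always be kept below
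\[
\log\log^*n+2\log\log\log^*n+O(1)
\]
bits. But there is a capacious measure for which no machine keeps it below $\log\log^*n+\log\log\log^*n+O(1)$. We also solve the corresponding problem for monotone machines, where $\log n$ takes the place of $\log^*n$ (Theorem \ref{thrm:mono}).

For a coin of fixed bias, our question is an effective form of coding with unequal letter costs, where constant redundancy is classical \cite{Kra62}. For general $\mu$ it leads to a Kraft--Chaitin problem in which some codewords are forbidden. The closest earlier work of that kind concerns coding into random sequences. Barmpalias, Lewis-Pye and Teutsch \cite{BL18,BLT16} found the criterion $\sum_n2^{-r(n)}<\infty$ for the redundancy in the Ku\v{c}era--G\'acs theorem, and the Kraft--Chaitin theorem was extended to nested requests in \cite{BL19} (also see \cite{She23}). There the forbidden strings are revealed gradually and are closed under extension. Here they are known in advance, but may change completely from one length to the next.

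The three theorems are proved in Section \ref{sec:coding}. The rest of the present section fixes notation (Subsection \ref{subsec:nota}), makes the question precise (Subsection \ref{subsec:descr}), and develops the counting condition (Subsection \ref{subsec:cap}).

\subsection{Basic notions and notation}\label{subsec:nota}

\subsubsection*{Strings and measures}
Let $\B=\{0,1\}$. We write $\sigma\preccurlyeq\tau$ if $\sigma$ is an initial segment of $\tau$, and $\sigma\mid\tau$ if neither is an initial segment of the other. The class of infinite extensions of a string $\sigma$, or of the members of a set $A$, is $\cone{\sigma}$, or $\cone{A}$. The uniform measure is $\lambda$. Throughout, $\mu$ is a computable probability measure on $\B^\omega$ that is continuous (has no atoms), and $\mu(\sigma)$ stands for $\mu(\cone{\sigma})$.

Let $J_\rho$ be the closed interval of length $\mu(\rho)$ obtained by starting from $[0,1]$ at the empty string and splitting each $J_\rho$ into a left part $J_{\rho0}$ and a right part $J_{\rho1}$. The corresponding dyadic intervals for $\lambda$ are denoted $I_\rho$. This is the familiar device of arithmetic coding.

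Logarithms have base 2. Put $t_0=1$ and $t_{j+1}=2^{t_j}$, and let $\log^*n$ be the least $j$ with $t_j\geq n$.

\subsubsection*{Machines}
A \emph{prefix-free machine} is a partial computable function on $\B^*$ with prefix-free domain, which we identify with its graph. A \emph{monotone machine} is a c.e.\ set of pairs $(\rho,\sigma)$ in which comparable inputs $\rho$ have comparable outputs $\sigma$. As in \cite{Ste17}, a machine of either kind is \emph{universal} if it has the form
\[
U=\{(\rho_e\rho,\sigma): e\in\N,\ (\rho,\sigma)\in M_e\}
\]
for an acceptable enumeration $\{M_e\}_e$ of the machines of that kind and a computable sequence $\{\rho_e\}_e$ of pairwise incomparable strings. It is \emph{compatible} with $\mu$ if $\mu(\rho_e)>0$ for all $e$.

\subsubsection*{Complexities}
Fix a universal machine of each kind. The prefix-free complexity $K(\sigma)$ is the least length of an input on which the first has output $\sigma$. The monotone complexity $\Km(\sigma)$ is the least length of an input on which the second has an output extending $\sigma$. We use the following standard facts (see \cite{DH10}).

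First, $\Km(\sigma)\leq|\sigma|+O(1)$. Second, if a number $L_k$ and a list of $2^{L_k}$ strings can be computed from $k\geq1$, then the listed strings satisfy
\begin{equation}\label{eq:list}
K(\sigma)\leq L_k+2\log k+O(1).
\end{equation}
Third, the \emph{Kraft--Chaitin theorem} gives an algorithm that receives lengths $\ell_0,\ell_1,\dots$ with $\sum_i2^{-\ell_i}\leq1$ one at a time, and answers each with a string of that length incomparable with all earlier answers.

By a \emph{request} we will mean a pair $(\sigma,k)$ with $K(\sigma)\leq k$. The requests can be effectively enumerated without repetition. If $a_k$ is the number of requests with second component $k$, then
\begin{equation}\label{eq:requests}
\sum_k a_k2^{-k}\leq2.
\end{equation}

\subsection{Most probable descriptions}\label{subsec:descr}

The transformation of $\mu$ by a prefix-free machine $T$ is the semicomputable discrete semimeasure $Q^\mu_T(\sigma):=\sum_{(\rho,\sigma)\in T}\mu(\rho)$. We are interested in the largest term of this sum.

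\begin{defn}
For a prefix-free machine $T$ and a monotone machine $M$, let
\begin{align*}
K^\mu_T(\sigma)&:=\inf\{-\log\mu(\rho):(\rho,\sigma)\in T\},\\
\Km^\mu_M(\sigma)&:=\inf\{-\log\mu(\rho):(\rho,\sigma')\in M\text{ for some }\sigma'\succcurlyeq\sigma\}.
\end{align*}
A universal prefix-free machine $U$ compatible with $\mu$ \emph{satisfies the coding theorem under $\mu$} if $K^\mu_U=-\log Q^\mu_U+O(1)$.
\end{defn}

The classical coding theorem states that $K\leq-\log P+O(1)$ for every semicomputable discrete semimeasure $P$. Sterkenburg \cite[Proposition 2.10]{Ste17} shows that for compatible universal $U$ there is a universal $V$ with $Q^\mu_U=Q^\lambda_V$. Hence $-\log Q^\mu_U=K+O(1)$, and our question is how $K^\mu_U$ compares with $K$. One direction is easy.

\begin{propo}\label{propo:lower}
For all $T$ and $M$ we have $K\leq K^\mu_T+O(1)$ and $\Km\leq\Km^\mu_M+O(1)$.
\end{propo}
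\begin{proof}
The first claim follows from $-\log Q^\mu_T\leq K^\mu_T$. For the second, take the pairs $(v,\sigma)$ such that $I_v$ lies in the interior of $J_\rho$ for some $(\rho,\sigma)\in M$. They form a monotone machine, and if $\mu(\rho)>0$ then the interior of $J_\rho$ contains an $I_v$ of length at least $\mu(\rho)/6$.
\end{proof}

For monotone machines the coding theorem already fails under $\lambda$: the difference between $\Km$ and the negative logarithm of an a priori semimeasure is unbounded \cite{Gac83,Day11}. By Proposition \ref{propo:lower} no change of input measure repairs this. In the monotone case we therefore compare $\Km^\mu_M$ with $\Km$.

\begin{defn}
Let $r:\N\to\N$. A prefix-free machine $T$ has \emph{redundancy $r$ under $\mu$} if $K^\mu_T(\sigma)\leq K(\sigma)+r(K(\sigma))+O(1)$. A monotone machine $M$ has redundancy $r$ under $\mu$ if $\Km^\mu_M(\sigma)\leq\Km(\sigma)+r(\Km(\sigma))+O(1)$.
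\end{defn}

Thus a compatible universal prefix-free machine satisfies the coding theorem precisely if it has redundancy $0$.

\subsection{Capacious measures}\label{subsec:cap}

\begin{defn}
Let $N_\mu(n)$ be the largest size of a prefix-free set of strings $\rho$ with $\mu(\rho)\geq2^{-n}$. The measure $\mu$ is \emph{capacious}, with constant $d\in\N$, if $N_\mu(n)\geq2^{n-d}$ for all $n$.
\end{defn}

Clearly $N_\mu(n)\leq2^n$. If all one-bit conditional probabilities of $\mu$ are at least $\varepsilon>0$, then $\mu$ is capacious: the minimal strings of measure below $2^{-n}/\varepsilon$ cover $\B^\omega$ and each has measure at least $2^{-n}$.

\subsubsection*{Admissible strings}
The next lemma allows us to work in the uniform binary tree, provided we only use strings from certain dense sets.

\begin{lmm}\label{lmm:adm}
Let $\mu$ be capacious. There are a rational $c\in(0,1)$, a number $q_0$, uniformly decidable sets $G_q\subseteq\B^q$ with $|G_q|\geq c2^q$ for $q\geq q_0$, a computable map $\varphi:\bigcup_qG_q\to\B^*$, and a string $\rho_*$ of positive measure, such that
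\[
\mu(\varphi(v))\geq c2^{-|v|},\qquad \varphi(v)\mid\rho_*,\qquad v\mid v'\ \Rightarrow\ \varphi(v)\mid\varphi(v').
\]
\end{lmm}
\begin{proof}
Given $q$, take $2^{q+2}$ pairwise incomparable strings of measure at least $2^{-q-d-2}$. At most $2^{q+1}$ of their intervals $J_\rho$ contain a multiple of $2^{-q}$. Each of the others lies in the interior of some $I_v$ with $v\in\B^q$, and one $I_v$ holds at most $2^{d+2}$ of them. So for at least $2^{q-d-1}$ strings $v\in\B^q$ there is a $\rho$ with $\mu(\rho)>2^{-q-d-3}$ and $J_\rho$ in the interior of $I_v$.

This condition is c.e., so we can search until we have found that many $v$, each with a witness $\varphi(v)$. Incomparable $v$ have witnesses with disjoint intervals, hence incomparable witnesses. Put $q_0:=d+2$, let $v_*$ be one of the strings found at length $q_0$, and put $\rho_*:=\varphi(v_*)$. Let $G_q$ consist of the strings found at length $q$ that do not extend $v_*$. Then $c:=2^{-d-3}$ works.
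\end{proof}

The spare string $\rho_*$ leaves room for universality.

\begin{lmm}\label{lmm:univ}
A prefix-free or monotone machine $M$ whose inputs all lie in the range of $\varphi$ is contained in a universal machine of the same kind that is compatible with $\mu$.
\end{lmm}
\begin{proof}
Each input of $M$ extends one of the finitely many minimal strings $\tau$ with $\tau\mid\rho_*$ and $\mu(\tau)>0$. Use each such $\tau$ as the code of the machine $\{(\rho,\sigma):(\tau\rho,\sigma)\in M\}$. By continuity, every string of positive measure has two incomparable extensions of positive measure, and these can be found by search. So there is an infinite computable sequence of pairwise incomparable extensions of $\rho_*$ of positive measure. Use these as the codes of a standard enumeration of all machines.
\end{proof}

\subsubsection*{Codes that need not be computable}

\begin{propo}\label{propo:offline}
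The measure $\mu$ is capacious if and only if there is a family of pairwise incomparable strings $\{\rho_\sigma\}_{\sigma\in\B^*}$, not necessarily effective in any way, with $-\log\mu(\rho_\sigma)\leq K(\sigma)+O(1)$.
\end{propo}
\begin{proof}
Let $\mu$ be capacious, apply Lemma \ref{lmm:adm}, and fix $\kappa\geq q_0$ with $2^{-\kappa}<c$. Go through the $\sigma$ in order of nondecreasing complexity, and choose $v_\sigma\in G_{K(\sigma)+\kappa}$ extending no earlier choice. This is possible because the earlier choices cover uniform measure at most $2^{-\kappa}$. Put $\rho_\sigma:=\varphi(v_\sigma)$.

For the converse, note that $N_\mu$ is upper semicomputable. Indeed, by continuity and compactness we can find a length at which all strings have measure below $2^{-n}$, and we can then enumerate the shorter strings of measure below $2^{-n}$. If $\mu$ is not capacious, we can thus compute from $k$ an $n_k$ with $1\leq N_\mu(n_k)<2^{n_k-k}$. By \eqref{eq:list}, the strings $\sigma$ of length $n_k-k$ have $K(\sigma)\leq n_k-k+2\log k+O(1)$. For large $k$, a family as in the statement would have $\mu(\rho_\sigma)\geq2^{-n_k}$ for all $2^{n_k-k}$ of them, which is impossible.
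\end{proof}

\section{The coding theorem}\label{sec:coding}

By Proposition \ref{propo:offline}, the coding theorem can only hold under a capacious measure. The code in that proposition was built in order of complexity, whereas a machine must handle the requests in the order in which they appear. We now determine what difference this makes. Subsection \ref{subsec:product} shows that it makes none for independent bits. Subsection \ref{subsec:unary} introduces the measure that will serve for our lower bounds. Subsections \ref{subsec:prefix} and \ref{subsec:mono} give the optimal redundancies for the two kinds of machine, followed by a short discussion.

\subsection{Independent bits}\label{subsec:product}

A \emph{product measure} is one under which the bits are independent, with biases that may vary with the position.

\begin{thrm}\label{thrm:product}
For a continuous computable product measure $\mu$, the following are equivalent.
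\begin{enumerate}[(i)]
\item $\mu$ is capacious.
\item Some compatible universal prefix-free machine satisfies the coding theorem under $\mu$.
\item Every compatible universal prefix-free machine satisfies the coding theorem under $\mu$.
\end{enumerate}
\end{thrm}

The work is in the following lemma. Its idea is that a capacious product measure has many positions of almost equal bias. From these positions, von Neumann's pairing trick \cite{vN51} extracts an ``address'' that can be rewritten at bounded cost.

\begin{lmm}\label{lmm:product}
From an index for a capacious product measure $\mu$ and its constant $d$, one can compute an index for a prefix-free machine of redundancy $0$ under $\mu$.
\end{lmm}
\begin{proof}\noqed
All constants chosen below are computable from $d$. For each $n\geq d$, find by search a prefix-free set $A_n$ of exactly $2^{n-d}$ strings with $2^{-n-2}<\mu(\rho)<2^{-n}$. Such a set exists: start from incomparable strings of measure at least $2^{-n}$, and extend each by a most probable next bit until its measure drops below $2^{-n}$. Put $\gamma:=2^{-d-2}$. A subset making up a fraction $y$ of $A_n$ has total measure at least $y\gamma$.

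\smallskip\noindent\emph{Balanced positions.}
Let $\pi_i$ be the probability of a $1$ at position $i$, and let $p_i:=\min\{\pi_i,1-\pi_i\}$. At each position, designate one value of probability $p_i$ as \emph{rare}. Put
\[
\Lambda(k):=\sum_{i<k}p_i,\qquad h(k):=\sum_{n\geq d}\mu(\cone{\{\rho\in A_n:|\rho|\leq k\}}).
\]
Suppose that $X$ has $R$ rare bits among its first $k$. Since $-\log(1-p_i)\leq2p_i$, the numbers $-\log\mu(X{\upharpoonright}_l)$ for $l\leq k$ lie in $R+1$ intervals of total length at most $2\Lambda(k)$. If $X{\upharpoonright}_k$ has an initial segment in $A_n$, then $(n,n+2)$ meets one of these intervals. This happens for at most $2\Lambda(k)+3(R+1)$ values of $n$. Taking expectations,
\begin{equation}\label{eq:h}
h(k)\leq5\Lambda(k)+3.
\end{equation}

Put $B:=20/\gamma$ and $p:=2^{-4B}$. We claim that
\begin{equation}\label{eq:balanced}
\Lambda(k)\leq16/\gamma+\#\{i<k:p_i\geq p\}.
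\end{equation}
Suppose not, and write $\Lambda=\Lambda(k)$. Then $\Lambda>16/\gamma$, and the positions with $p_i<p$ contribute more than $\Lambda/2$ to $\Lambda$. By Chebyshev's inequality, outside an event of probability at most $8/\Lambda<\gamma/2$ these positions carry at least $\Lambda/4$ rare bits, in which case $\mu(X{\upharpoonright}_k)\leq2^{-B\Lambda}$. So for $d\leq n\leq B\Lambda-2$, the members of $A_n$ longer than $k$ have total measure below $\gamma/2$. It follows that $h(k)\geq(B\Lambda-d-2)\gamma/2\geq10\Lambda-1$, contradicting \eqref{eq:h}.

Compute a set $W$ that contains every $i$ with $p_i\geq p$, and only $i$ with $p_i>p/2$. Since $h(k)\to\infty$, the set $W$ is infinite by \eqref{eq:h} and \eqref{eq:balanced}. Let $k_j$ be least with $|W\cap[0,k_j)|=2^j$. Then $h(k_j)\leq D2^j$ for $D:=80/\gamma+8$. Let $j(n)$ be the least $j$ such that at least half the members of $A_n$ have length at most $k_{j+1}$. Each $n$ with $j(n)=j$ contributes at least $\gamma/2$ to $h(k_{j+1})$, so
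\begin{equation}\label{eq:few}
\#\{n:j(n)=j\}\leq(4D/\gamma)2^j.
\end{equation}

\smallskip\noindent\emph{Addresses.}
For $i\in W$, the log-odds $\log(\pi_i/(1-\pi_i))$ lie in $[-4B-1,4B+1]$. Choose $j_0\geq2$ so large that $2^{j-1}\geq4j((8B+2)j^2+1)$ for all $j\geq j_0$, and
\begin{equation}\label{eq:fail}
\sum_{j\geq j_0}2(1-p/2)^j\leq\gamma/4.
\end{equation}
For each $j\geq j_0$, the pigeonhole principle lets us find $4j$ positions in $W\cap[k_{j-1},k_j)$ whose log-odds differ pairwise by less than $j^{-2}$. Arrange them in two \emph{registers of rank $j$}, each a list of $j$ disjoint pairs.

In a string of length at least $k_j$, the \emph{content} of such a register is the first bit of its first pair with unequal bits. It is undefined if there is no such pair, which has probability at most $(1-p/2)^j$. Exchanging the two bits of that pair \emph{flips} the content. This operation is its own inverse, affects no other register, and changes the logarithm of the measure by less than $j^{-2}$.

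Let $j(n)\geq j_0$. The \emph{address} of a string of length at least $k_{j(n)}$ is the sequence of contents of the registers of ranks $j_0,\dots,j(n)$, if these are all defined. It has length $\ell(n):=2(j(n)-j_0+1)$. More than half the members of $A_n$ are longer than $k_{j(n)}$, so by \eqref{eq:fail} at least a quarter of $A_n$ have an address. Hence some address is shared by at least $2^{n-d-2-\ell(n)}$ members.

By flipping registers in these members we can give them any address $w\in\B^{\ell(n)}$. Flipping acts injectively on the first $k_{j(n)}$ bits and leaves the other bits alone, so it preserves incomparability. As $\sum_{j\geq2}2j^{-2}<2$, we obtain effectively a prefix-free set $A_{n,w}$ of strings with address $w$ such that
\[
|A_{n,w}|\geq2^{n-d-2-\ell(n)},\qquad\mu(\rho)>2^{-n-4}\quad\text{for all }\rho\in A_{n,w}.
\]
\end{proof}

\begin{proof}[Construction]\noqed
Using \eqref{eq:few}, compute a $j_1\geq j_0$ with $\sum_{n:\,j(n)\geq j_1}2^{-\ell(n)}\leq1/2$. On request $(\sigma,k)$, put $n:=k+d+4$, and ignore the request if $j(n)<j_1$. Otherwise, if $n$ has no current address $w$, or if all members of $A_{n,w}$ have been used, obtain a new current address of length $\ell(n)$ from the Kraft--Chaitin algorithm. Then enumerate $(\rho,\sigma)$ into $T$ for an unused $\rho\in A_{n,w}$.
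\end{proof}

\begin{proof}[Verification]
The addresses requested for $n=k+d+4$ have total weight at most
\[
2^{-\ell(n)}\bigl(1+a_k2^{-(n-d-2-\ell(n))}\bigr)=2^{-\ell(n)}+a_k2^{-k-2}.
\]
By \eqref{eq:requests} the sum of these weights is at most $1$, so the Kraft--Chaitin algorithm always answers. Strings with incomparable addresses differ in the content of some register, and so they are incomparable. Hence $T$ is a prefix-free machine. A request $(\sigma,k)$ that is not ignored yields $K^\mu_T(\sigma)\leq k+d+8$, and by \eqref{eq:few} requests are ignored for only finitely many $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:product}]
Compatible universal machines exist, as in the proof of Lemma \ref{lmm:univ}, so (iii) implies (ii). By Proposition \ref{propo:offline}, (ii) implies (i).

Assume (i), with constant $d$, and let $U$ be compatible and universal, with codes $\rho_e$ and machines $T_e$. We use a fixed point in the manner of \cite[Lemma 2.7]{Ste17}. The conditional measure $\mu^e(\tau):=\mu(\rho_e\tau)/\mu(\rho_e)$ is the product of the coordinates of $\mu$ from $|\rho_e|$ on. Hence $\mu^e(\tau)\geq\mu(u\tau)$ for every $u$ of length $|\rho_e|$. In a prefix-free set of strings of $\mu$-measure at least $2^{-n}$, at most $N_{\mu^e}(n)$ members are therefore comparable with a given $u$. So $\mu^e$ is capacious with constant $d+|\rho_e|$.

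By Lemma \ref{lmm:product} there is a total computable $g$ such that $T_{g(e)}$ has redundancy $0$ under $\mu^e$. The Recursion Theorem gives an $e$ with $T_e=T_{g(e)}$, and then $K^\mu_U\leq K^{\mu^e}_{T_e}-\log\mu(\rho_e)\leq K+O(1)$.
\end{proof}

In particular, the coding theorem holds if the biases are bounded away from $0$ and $1$. It fails whenever $p_i\to0$, since we saw that $W$ is infinite for a capacious measure.

\subsection{A measure with unary blocks}\label{subsec:unary}

Our lower bounds use a uniformly random sequence in which a small fraction of the blocks are rewritten in unary. Fix $\delta\in\{\frac12,\frac14,\frac18,\dots\}$.

Divide the positions of a sequence $X$ into consecutive \emph{rounds} $i=0,1,\dots$. Round $i$ consists of one \emph{block} $(i,H)$ of length $\ell_i:=2^{i+2}$ for each set $H\subseteq\B^i$ with $|H|\leq\delta2^i$, in some computable order. Let $b_i$ be the total length of rounds $0,\dots,i$. Then
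\begin{equation}\label{eq:b}
i<b_i\leq2^{2^i+i+3}.
\end{equation}
In particular, the first $i$ bits of $X$ precede round $i$.

We obtain $\Phi(X)$ from $X$ block by block. If $X{\upharpoonright}_i\notin H$, then block $(i,H)$ is copied. If $X{\upharpoonright}_i\in H$, then the block is read as a binary number $v<2^{\ell_i}$ and replaced by $1^v0$, where the final $0$ is omitted if $v=2^{\ell_i}-1$. Both notations are complete prefix codes that preserve lexicographic order, and the earlier blocks determine which is used. So $\Phi$ is a computable order-preserving homeomorphism of $\B^\omega$.

\begin{defn}
Put $\widehat\rho:=\Phi^{-1}(\cone{\rho})$, and define $\mu_\delta(\rho):=\lambda(\widehat\rho)$.
\end{defn}

Each $\widehat\rho$ is a nonempty clopen interval in the lexicographic order. The measure $\mu_\delta$ is computable, continuous, and positive on all strings. For a finite string $u$ consisting of whole blocks, we write $\Phi(u)$ for its translation.

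\begin{lmm}\label{lmm:block}
\begin{enumerate}[(a)]
\item $N_{\mu_\delta}(n)\geq(1-\delta)2^n$ for all $n$.
\item Suppose that block $(i,H)$ is preceded by $a$ bits, and let $m:=a+\ell_i-1$. In a prefix-free set of strings of $\mu_\delta$-measure at least $2^{-m}$, all but at most $2^a$ members $\rho$ have $\widehat\rho=\cone{w}$ for some $w$ with $|w|\leq m$ and $\cone{w}\cap\cone{H}=\emptyset$.
\end{enumerate}
\end{lmm}
\begin{proof}
(a) Take the block $(i,H)$, preceded by $a$ bits, with $a\leq n<a+\ell_i$. The strings $\Phi(u)\tau$ with $u\in\B^a$, $u{\upharpoonright}_i\notin H$ and $\tau\in\B^{n-a}$ are pairwise incomparable and have measure $2^{-n}$.

(b) For each $u\in\B^a$, at most one member is an initial segment of $\Phi(u)1^\omega$. Discard these members. Any other member $\rho$ has the form $\Phi(u)\tau$ with $u\in\B^a$. Since $\mu_\delta(\rho)>2^{-a-\ell_i}$, the string $\tau$ is a proper initial segment of a codeword for the block. If the block were in unary, $\tau$ would consist of ones and $\rho$ would have been discarded. So $u{\upharpoonright}_i\notin H$, and we can take $w=u\tau$.
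\end{proof}

\subsection{The optimal redundancy of prefix-free machines}\label{subsec:prefix}

We come to the main result.

\begin{thrm}\label{thrm:prefix}
Let $r:\N\to\N$ be computable and nondecreasing.
\begin{enumerate}[(a)]
\item If $\sum_j2^{-r(t_j)}<\infty$, then under every capacious $\mu$ some compatible universal prefix-free machine has redundancy $r$.
\item If $\sum_j2^{-r(t_j)}=\infty$, then under $\mu_\delta$ no prefix-free machine has redundancy $r$.
\end{enumerate}
\end{thrm}

For part (a) we set aside small ``bins'' that contain a fair share of the admissible strings at many lengths at once. One supply of bins serves an exponentially long range of lengths, so the lengths up to $n$ need only about $\log^*n$ supplies. The bins are obtained by a standard sampling argument.

\begin{proof}[Proof of Theorem \ref{thrm:prefix}(a)]\noqed
Take $c,q_0,G_q,\varphi$ from Lemma \ref{lmm:adm}. Let $s_0:=32$ and $s_{j+1}:=2^{s_j/4}$. We have $s_j\geq8t_j$, directly for $j\leq2$ and by induction afterwards. Put
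\[
g_j:=\min\{r(t_j),j\},\qquad\beta_j:=s_j^22^{-s_j/2}<1.
\]
Since $\sum_j2^{-g_j}<\infty$, we can fix a rational $\eta>0$ with $2\eta\sum_j2^{-g_j}\leq c/2$, and an integer $\kappa\geq q_0$ with $2^{-\kappa}\leq c\eta/16$. For $k\in[s_j,s_{j+1})$, let $n(k):=k+g_j+\kappa$. Finally, fix $j_0$ such that for all $j\geq j_0$,
\begin{equation}\label{eq:j0}
s_{j+1}\exp(-cs_j^2/16)<\tfrac12,\qquad s_{j+1}\beta_j\leq\eta2^{-j-1}.
\end{equation}

A \emph{$j$-bin} is a set of at most $2s_j^2$ strings of length $s_j/2$ that together have at least $c\beta_j2^{n(k)}/4$ extensions in $G_{n(k)}$, for every $k\in[s_j,s_{j+1})$. A $j$-bin covers uniform measure at most $2\beta_j$.

We claim that for $j\geq j_0$, every $E\subseteq\B^{s_j/2}$ with $\lambda(\cone{E})\leq c/2$ is disjoint from some $j$-bin. Select each string of $\B^{s_j/2}\setminus E$ independently with probability $\beta_j$. By Markov's inequality, with probability at least $1/2$ at most $2s_j^2$ strings are selected. For fixed $k$, let the weight of a string be the fraction of its extensions of length $n(k)$ that lie in $G_{n(k)}$. The strings outside $E$ have total weight at least $(c/2)2^{s_j/2}$. So the selected weight is a sum of independent variables in $[0,1]$ with expectation at least $cs_j^2/2$. By the Chernoff bound it is below $cs_j^2/4$ with probability at most $\exp(-cs_j^2/16)$. By \eqref{eq:j0}, some selection of at most $2s_j^2$ strings has weight at least $cs_j^2/4$ for all $k$ at once. This selection is a $j$-bin.
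\end{proof}

\begin{proof}[Construction]\noqed
For $j=j_0,j_0+1,\dots$ in turn, choose $\lfloor\eta2^{-g_j}/\beta_j\rfloor$ many $j$-bins, each covering a part of $\B^\omega$ disjoint from that covered by the earlier bins. The earlier bins always cover measure at most $2\eta\sum_j2^{-g_j}\leq c/2$, so by the claim an exhaustive search succeeds.

Ignore the requests $(\sigma,k)$ with $k<s_{j_0}$. Suppose that a request $(\sigma,k)$ has $k\in[s_j,s_{j+1})$ with $j\geq j_0$. If $k$ has no current bin, or if all extensions in $G_{n(k)}$ of its current bin have been used, give $k$ a $j$-bin that has not been given out before. Then take an unused extension $v\in G_{n(k)}$ of the current bin, and enumerate $(\varphi(v),\sigma)$ into $T$.
\end{proof}

\begin{proof}[Verification]
By \eqref{eq:requests}, \eqref{eq:j0} and the choice of $\kappa$, the number of $j$-bins needed is at most
\[
\sum_{s_j\leq k<s_{j+1}}\Bigl(1+\frac{4a_k}{c\beta_j2^{n(k)}}\Bigr)\leq s_{j+1}+\frac{8\cdot2^{-\kappa}2^{-g_j}}{c\beta_j}\leq\frac{\eta2^{-g_j}}{\beta_j}.
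\]
So the supply never runs out. The strings $v$ that are used are pairwise incomparable, and hence $T$ is a prefix-free machine. For $k\in[s_j,s_{j+1})$ we have $g_j\leq r(t_j)\leq r(k)$, so a request $(\sigma,k)$ yields $K^\mu_T(\sigma)\leq k+r(k)+\kappa-\log c$. Taking $k=\max\{K(\sigma),s_{j_0}\}$ shows that $T$ has redundancy $r$. Lemma \ref{lmm:univ} extends $T$ to a compatible universal machine.
\end{proof}

For part (b) we consider the space that a machine has left untouched, seen at increasingly fine resolutions. The gains from one resolution to the next sum to at most $1$, so some gain is very small. One of the unary blocks makes the rest of the untouched space useless at a certain length, and at that length the machine is cheaply exhausted.

\begin{proof}[Proof of Theorem \ref{thrm:prefix}(b)]\noqed
Suppose that $T$ has redundancy $r$ under $\mu_\delta$, and let $T_s$ be the finite part of $T$ enumerated by stage $s$. Put $n_0:=3$ and $n_{j+1}:=b_{n_j}$. By \eqref{eq:b} we have $j\leq n_j\leq t_{3j+2}$. Since $r$ is nondecreasing,
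\begin{equation}\label{eq:div}
\sum_j2^{-r(n_{j+1})}=\infty.
\end{equation}

Let $P_{j,s}$ be the union of those $\cone{u}$, with $u\in\B^{n_j}$, that are disjoint from $\widehat\rho$ for every $\rho\in\operatorname{dom}T_s$. Then $P_{j,s}\subseteq P_{j+1,s}$. As $s$ grows, $P_{j,s}$ shrinks and eventually equals a final set $P_j$. The $P_j$ increase with $j$, so we can fix $j_0$ such that $C:=P_{j_0}$ satisfies $\lambda(P_j\setminus C)\leq\delta$ for all $j$. The number $j_0$ and the clopen set $C$ are finite information, which we may use in the construction. Put
\[
\varepsilon_{j,s}:=\lambda(P_{j+1,s}\setminus P_{j,s})+2^{-j}.
\]
\end{proof}

\begin{proof}[Construction]\noqed
Given $k\geq1$, search for $j\geq j_0$ and $s$ with
\[
\lambda(P_{j,s}\setminus C)\leq\delta,\qquad\varepsilon_{j,s}\leq2^{-r(n_{j+1})-k}.
\]
The search succeeds by \eqref{eq:div}, because the final values of the $\varepsilon_{j,s}$ have a finite sum over $j$. Let $H\subseteq\B^{n_j}$ be the set with $\cone{H}=P_{j,s}\setminus C$. Then $(n_j,H)$ is a block. Take $a$ and $m$ for this block as in Lemma \ref{lmm:block}(b), and note that $m<n_{j+1}$ and $a<m-j$. Put
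\[
L:=m-r(n_{j+1})-k.
\]
We have $L>0$, since $2^L\geq2^m\varepsilon_{j,s}\geq2^{m-j}$. Let $S_k$ consist of the first $2^L$ strings that are not in the range of $T_s$.
\end{proof}

\begin{proof}[Verification]
Let $F$ be the set of $\rho\in\operatorname{dom}T\setminus\operatorname{dom}T_s$ with $\mu_\delta(\rho)\geq2^{-m}$. Consider a $\rho\in F$ that is not among the exceptions of Lemma \ref{lmm:block}(b). The set $\widehat\rho$ is a union of cones of length $n_{j+1}$, so it lies in $P_{j+1,s}$ because $T$ is prefix-free. It is disjoint from $\cone{H}$ by the lemma. It is disjoint from $C$ because $\rho\in\operatorname{dom}T$. Hence $\widehat\rho\subseteq P_{j+1,s}\setminus P_{j,s}$, and
\[
|F|\leq2^a+2^m\lambda(P_{j+1,s}\setminus P_{j,s})<2^m\varepsilon_{j,s}\leq2^L.
\]

On the other hand, by \eqref{eq:list} each $\sigma\in S_k$ has $K(\sigma)\leq L+2\log k+O(1)$. For large $k$ this is at most $m$, so $r(K(\sigma))\leq r(n_{j+1})$ and
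\[
K^{\mu_\delta}_T(\sigma)\leq L+2\log k+r(n_{j+1})+O(1)=m-k+2\log k+O(1)<m.
\]
So each of the $2^L$ members of $S_k$ has a description in $F$, a contradiction.
\end{proof}

Combining this with Proposition \ref{propo:offline} and Lemma \ref{lmm:block}(a) gives the following.

\begin{cor}
For every $\delta>0$ there is a continuous computable measure $\mu$, positive on all strings and with $N_\mu(n)\geq(1-\delta)2^n$ for all $n$, under which some prefix code has $-\log\mu(\rho_\sigma)\leq K(\sigma)+O(1)$ but no universal machine satisfies the coding theorem.
\end{cor}

\subsection{The optimal redundancy of monotone machines}\label{subsec:mono}

For monotone machines, too, redundancy $0$ requires a capacious measure, since the $2^n$ strings of length $n$ need pairwise incomparable descriptions of measure $2^{-n-O(1)}$. The remaining loss is larger than before.

\begin{thrm}\label{thrm:mono}
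Let $r:\N\to\N$ be computable and nondecreasing.
\begin{enumerate}[(a)]
\item If $\sum_j2^{-r(2^j)}<\infty$, then under every capacious $\mu$ some compatible universal monotone machine has redundancy $r$.
\item If $\sum_j2^{-r(2^j)}=\infty$, then under $\mu_\delta$ no monotone machine has redundancy $r$.
\end{enumerate}
\end{thrm}

By Cauchy condensation, the series in the theorem converges if and only if
\begin{equation}\label{eq:cond}
\sum_i2^i\,2^{-r(2^{2^i})}<\infty.
\end{equation}

Part (a) is a greedy covering argument. We place several scrambled copies of the binary tree so that almost every node is admissible in one of the copies.

\begin{proof}[Proof of Theorem \ref{thrm:mono}(a)]\noqed
Take $c,q_0,G_q,\varphi$ from Lemma \ref{lmm:adm}. Put $s_i:=2^{2^i}$, $g_i:=r(s_i)$ and $Z_i:=\lceil2/c\rceil2^{i+1}$. By \eqref{eq:cond} we can fix $\kappa\geq q_0$ with
\begin{equation}\label{eq:budget}
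\sum_i(Z_i+1)2^{-g_i-\kappa}\leq c/2.
\end{equation}
For each $i$ and each $\tau$ with $s_i\leq|\tau|<s_{i+1}$ we will compute a string $v_\tau\in G_{|\tau|+g_i+\kappa}$, in such a way that incomparable $\tau$ receive incomparable $v_\tau$. Along the way we \emph{reserve} pairwise incomparable strings, in order of nondecreasing length, covering uniform measure at most $c/2$. A string is \emph{free} if it extends no reserved string.
\end{proof}

\begin{proof}[Construction]\noqed
At stage $i$, write $s=s_i$ and $q=s+g_i+\kappa$, and note that $s_{i+1}=s^2$. The strings to be served are the $uw$ with $|u|=s$ and $|w|<s^2-s$. Give $uw$ the weight $2^{-|w|}$, so that the total weight for each $u$ is below $s^2$.

For each $u$, repeat the following step $Z_i$ times. Say that a pair of a free $y\in\B^q$ and a mask $z\in\B^{s^2-s}$ \emph{serves} $uw$ if $y(w\oplus z{\upharpoonright}_{|w|})\in G_{q+|w|}$, where $\oplus$ is bitwise addition modulo 2. Choose a pair that serves the largest weight of strings $uw$ not served before. Reserve $y$, and put $v_{uw}:=y(w\oplus z{\upharpoonright}_{|w|})$ for these strings.

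When this has been done for all $u$, go through the remaining strings $uw$ in order of length. For each, let $v_{uw}$ be a free member of $G_{q+|w|}$, and reserve it.
\end{proof}

\begin{proof}[Verification]
Assume inductively that the reserved strings cover measure at most $c/2$. Then at least $(c/2)2^n$ members of each $G_n$ are free, so all choices can be made. In the repeated step, the reserved strings have length at most $q$. For uniformly random $y\in\B^q$ and $z$, the string $y(w\oplus z{\upharpoonright}_{|w|})$ is uniformly distributed, so with probability at least $c/2$ the string $y$ is free and the pair serves $uw$. Each step therefore serves at least a fraction $c/2$ of the remaining weight. After $Z_i$ steps, the remaining weight for $u$ is at most $s^2(1-c/2)^{Z_i}\leq1$. So stage $i$ reserves measure at most $2^s(Z_i+1)2^{-q}=(Z_i+1)2^{-g_i-\kappa}$, and \eqref{eq:budget} maintains the assumption.

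Let $\tau\mid\tau'$. Either $v_\tau$ and $v_{\tau'}$ extend different reserved strings, or they come from the same $u$, $y$ and $z$. In both cases $v_\tau\mid v_{\tau'}$. If $V$ is the machine defining $\Km$, it follows that
\[
M:=\{(\varphi(v_\tau),\sigma):|\tau|\geq2\text{ and }(\tau',\sigma)\in V\text{ for some }\tau'\preccurlyeq\tau\}
\]
is a monotone machine. Since $|v_\tau|\leq|\tau|+r(|\tau|)+\kappa$, it has redundancy $r$. Now apply Lemma \ref{lmm:univ}.
\end{proof}

Part (b) shows that this many copies are needed. Its proof makes no use of the computability of the machine.

\begin{proof}[Proof of Theorem \ref{thrm:mono}(b)]
Suppose that $M$ has redundancy $r$ under $\mu_\delta$. We derive \eqref{eq:cond}. Since $\Km(\sigma)\leq|\sigma|+O(1)$, there is an integer $c_1\geq1$ such that $\Km^{\mu_\delta}_M(\sigma)<|\sigma|+R(|\sigma|)$, where $R(n):=r(n+c_1)+c_1$. For each $\sigma$ choose a description witnessing this, and extend it by most probable next bits for as long as its measure exceeds $2^{-|\sigma|}$. We obtain strings $\rho_\sigma$ with
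\[
2^{-|\sigma|-R(|\sigma|)}\leq\mu_\delta(\rho_\sigma)\leq2^{-|\sigma|},\qquad\sigma\mid\tau\ \Rightarrow\ \rho_\sigma\mid\rho_\tau.
\]

Fix $n_0$ with $2^{1-n_0}\leq\delta/2$. By recursion on length, call $\sigma$ \emph{fresh} if $|\sigma|\geq n_0$ and $\rho_\sigma\mid\rho_\tau$ for all fresh $\tau\prec\sigma$. Distinct fresh strings have incomparable descriptions, so the sum of $2^{-|\sigma|-R(|\sigma|)}$ over the fresh $\sigma$ is at most $1$. Hence for $\lambda$-almost every $Y$,
\begin{equation}\label{eq:fresh}
\sum_{\text{fresh }\sigma\prec Y}2^{-R(|\sigma|)}<\infty.
\end{equation}

Call round $i$ \emph{tame} if $R(b_i)\leq2^i$. For a block $(i,H)$ of a tame round, take $a$ and $m$ as in Lemma \ref{lmm:block}(b), and put $L(i,H):=m-2^i=a+3\cdot2^i-1$. The strings $\sigma$ of this length have pairwise incomparable descriptions of measure at least $2^{-m}$. By the lemma, the fraction of them for which $\widehat{\rho_\sigma}$ meets $\cone{H}$ is at most $2^{1-3\cdot2^i}$. Round $i$ has at most $2^{2^i}$ blocks. By the Borel--Cantelli lemma we can thus fix a $Y$ that satisfies \eqref{eq:fresh} and, for all blocks $(i,H)$ of all sufficiently late tame rounds,
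\begin{equation}\label{eq:avoid}
\widehat{\rho_\sigma}\cap\cone{H}=\emptyset\qquad\text{for }\sigma=Y{\upharpoonright}_{L(i,H)}.
\end{equation}

Let $i$ be such a round, with $2^i\geq n_0$, and let $f_i$ be the number of fresh $\tau\prec Y$ with $|\tau|\leq b_i$. We claim that $f_i>\delta2^{i-2}$. Let $H$ be the set of $u\in\B^i$ such that $\cone{u}$ meets $\widehat{\rho_\tau}$ for one of these $\tau$. Each $\widehat{\rho_\tau}$ is an interval of measure at most $2^{-|\tau|}$, so it meets at most $2^{i-|\tau|}+2$ such cones. Hence $|H|\leq\delta2^{i-1}+2f_i$. If the claim fails, then $(i,H)$ is a block. For $\sigma=Y{\upharpoonright}_{L(i,H)}$, the string $\rho_\sigma$ is comparable with $\rho_\tau$ for some fresh $\tau\preccurlyeq\sigma$. Then $\widehat{\rho_\sigma}$ meets $\widehat{\rho_\tau}\subseteq\cone{H}$, contradicting \eqref{eq:avoid}. This proves the claim.

Number the fresh initial segments of $Y$ in order of length. For large tame $i$, those numbered from $\delta2^{i-3}+1$ to $\delta2^{i-2}$ have length at most $b_i$, and so they contribute at least $\delta2^{i-3}2^{-R(b_i)}$ to \eqref{eq:fresh}. These ranges are disjoint for different $i$. So $\sum_i2^i2^{-R(b_i)}$ converges over the tame rounds. It also converges over the other rounds, where its terms are below $2^{i-2^i}$. Finally, \eqref{eq:b} gives $b_i+c_1\leq2^{2^{i+1}}$ for large $i$, and \eqref{eq:cond} follows.
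\end{proof}

\subsubsection*{Discussion}
Sterkenburg's theorem shows that the class of a priori semimeasures carries no trace of the input measure. The way in which probability is divided among individual programs does carry such a trace.

On the one hand, the dominance of the best explanation is no peculiarity of the uniform measure. Once ``best'' is read as ``most probable,'' it holds for every computable nondegenerate coin, and for any sequence of independent bits for which counting allows it. On the other hand, it does not follow from the fact that the output distribution is an algorithmic probability. Any given $Q^\lambda_V$ equals $Q^{\mu_\delta}_U$ for some universal $U$. In the first representation a single program always carries a fixed share of the probability. In the second this share becomes arbitrarily small, even though $\mu_\delta$ has almost as many disjoint cones of each size as $\lambda$.

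Theorems \ref{thrm:prefix} and \ref{thrm:mono} determine the worst case over the capacious measures. They do not decide, for an individual capacious measure with dependent bits, whether redundancy $0$ is attainable. We leave open whether this has a simple criterion.

\end{document}
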